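\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lnet}{L_{\mathrm{net}}}
\newcommand{\BCR}{\mathrm{BCR}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Regret Bound for Thompson Sampling on Function Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Expensive design objectives are often computed by a network of simpler components, and Bayesian optimization can save evaluations by modeling each component separately. The objective then has a non-Gaussian posterior, which complicates the analysis. Kudva and Paulson bounded the Bayesian regret of Thompson sampling in this setting (the nominal case of their BONSAI algorithm) through four lemmas, including a second-moment bound for the largest standardized posterior deviation. In this work, we prove their theorem from one short lemma and one use of Jensen's inequality. We compare the objective with its posterior mean plus a multiple of the node variances. The regret of each iteration is then bounded linearly in these variances, and the bounds can simply be added. No tail probabilities, standard deviations, or moments of maxima appear. The assumptions are unchanged, and the factor $1+\log|\X|$ improves to $\log|\X|$, where $\X$ is the design set. The same inequality also bounds the regret of the max-min version of BONSAI on finite sets.
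\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Engineering simulators are commonly assembled from modules that pass their results to one another. Bayesian optimization (BO) of function networks~\cite{BOFN} takes advantage of this by giving each module its own Gaussian process (GP) model. Since a composition of GPs is usually not a GP, regret guarantees for black-box BO do not transfer directly. For methods based on confidence bounds, guarantees have been obtained by passing node errors through the graph under Lipschitz conditions, both for cascades~\cite{Kusakawa,LiScarlett} and for causal graphs~\cite{MCBO}.

Thompson sampling (TS) suits networks well, because a sample of the objective is obtained by composing samples of the nodes. In the black-box case, Russo and Van Roy~\cite{RussoVanRoy} analyzed TS by observing that any function determined by the data has the same posterior expectation at the optimum as at the next query. Takeno et al.~\cite{Takeno} sharpened the bound on finite sets by estimating the second moment of a standardized sample value; see~\cite{TakenoIwazaki} for later developments. Kudva and Paulson~\cite[Theorem~1]{BONSAI} extended the argument of~\cite{Takeno} to directed acyclic graphs (DAGs) in their analysis of BONSAI. Theirs is the only proof of the network theorem known to us.

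That proof measures regret in standard deviations, whereas the network structure and the information gain control variances. Much of its effort goes into standardizing the posterior and converting back afterwards. In this work, we keep variances throughout. The device that allows this, a bonus proportional to the variance inside an exponential moment, comes from O'Donoghue's K-learning~\cite{Klearning}, where it defines a different algorithm. We use it as the comparison function in the argument of~\cite{RussoVanRoy}. Closely related inequalities have been applied to TS by O'Donoghue and Lattimore~\cite{VBOS}, who condition on each candidate optimum separately, and to selection bias by Russo and Zou~\cite{RussoZou}.

We retain the linear recursion of~\cite{BONSAI}, which defines the network constant in the theorem, but derive it more directly. We also retain the determinant estimate of Srinivas et al.~\cite{Srinivas} and include its proof. Table~\ref{tab:comparison} compares the two arguments.

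\begin{table}[t]
\centering
\small
\caption{Steps in the two proofs of the regret bound.}
\label{tab:comparison}
\begin{tabular}{p{0.22\textwidth}p{0.41\textwidth}p{0.25\textwidth}}
\toprule
Step & Kudva and Paulson~\cite{BONSAI} & This work \\
\midrule
One-step regret & Standardization, Chernoff and union bounds, tail integration, Cauchy--Schwarz & Jensen's inequality \\
Network recursion & Law of total variance, then symmetrization with an independent copy of the parents & Comparison with the mean network \\
Sum over time & Cauchy--Schwarz, then the determinant estimate & Determinant estimate \\
\midrule
Resulting factor & $1+\log|\X|$ & $\log|\X|$ \\
\bottomrule
\end{tabular}
\end{table}

This paper makes two contributions:
\begin{enumerate}
\item We give a short, self-contained proof of~\cite[Theorem~1]{BONSAI}, with a slightly smaller constant.
\item We show that its central inequality also handles data-dependent regularity constants and the robust (max-min) problem on finite sets. The analysis of the latter was left open in~\cite{BONSAI}.
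\end{enumerate}

Section~\ref{sec:problem} fixes the setting, Section~\ref{sec:analysis} gives the proof and its consequences, and Section~\ref{sec:conclusion} closes with open questions. The extension to cyclic graphs stated in~\cite{BONSAI} is treated in~\ref{app:cyclic}, on which the main proof does not depend.

\section{Problem Description}
\label{sec:problem}

\subsection{Problem setup and notation}

Consider a DAG with nodes $1,\dots,K$ in topological order. Node $k$ reads the coordinates $I(k)$ of a design $x\in\X$ and the outputs of its parents $J(k)\subseteq\{1,\dots,k-1\}$. Its input $z_k$, its output $h_k$, and the objective $g$ are
\begin{align*}
z_k(x)=\big(x_{I(k)},(h_j(x))_{j\in J(k)}\big),\qquad h_k(x)=f_k(z_k(x)),\qquad g=h_K.
\end{align*}
Let $\D_{t-1}$ be the data available before iteration $t$, including any initial evaluations. We write $\E_{t-1}$ and $\Var_{t-1}$ for expectation and variance given $\D_{t-1}$. The posterior mean and variance functions of $f_k$ are $\mu_{t-1,k}$ and $\sigma^2_{t-1,k}$, and the posterior mean function of $g$ is $\mu^{(g)}_{t-1}$.

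\subsection{Algorithm and performance measure}

At iteration $t$, TS uses fresh randomness to draw $g_t$ from the posterior of $g$, and queries a maximizer $x_t$ of $g_t$. With $x^\star$ a maximizer of $g$, the Bayesian cumulative regret is
\begin{align*}
\BCR_T=\sum_{t=1}^T\E\{g(x^\star)-g(x_t)\}.
\end{align*}

\subsection{Assumptions}

We use the assumptions of~\cite{BONSAI}, with the same numbering.
\begin{description}
\item[(A1)] The set $\X$ is finite.
\item[(A2)] The $f_k$ are independent zero-mean GPs with kernels $\Sigma_k$, scaled so that $\Sigma_k(z,z)\le1$. The noise terms $\epsilon_{t,k}$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma^2>0$.
\item[(A3)] A query at $x_t$ returns, for every $k$, the input $z_{t,k}=z_k(x_t)$ and the value $y_{t,k}=f_k(z_{t,k})+\epsilon_{t,k}$.
\item[(A4)] There are constants $L_{k\leftarrow j}$ such that, for all $t,k,x,u,u'$,
\begin{align*}
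|\mu_{t-1,k}(x_{I(k)},u)-\mu_{t-1,k}(x_{I(k)},u')|\le\sum_{j\in J(k)}L_{k\leftarrow j}|u_j-u'_j|.
\end{align*}
\item[(A5)] There is a constant $\kappa\ge1$ such that, for all $t$, $x$ and $\theta\in\mathbb R$,
\begin{align*}
\E_{t-1}\big\{e^{\theta(g(x)-\mu^{(g)}_{t-1}(x))}\big\}\le\exp\big(\tfrac12\kappa^2\theta^2\Var_{t-1}g(x)\big).
\end{align*}
\item[(A6)] Maximizers are selected by one deterministic, measurable rule.
\end{description}

In~\cite{BONSAI}, (A5) is written for the standardized value of $g_t(x)$. Since $g_t$ and $g$ have the same conditional law, rescaling $\theta$ gives the form above. The kernel scaling in (A2) enters~\cite{BONSAI} implicitly through~\cite[Lemma~5.4]{Srinivas}; see Remark~\ref{rem:scale}.

The setup of~\cite{BONSAI} also includes the usual description of the posterior, of which we need only the following part. Let $v_{t,k}\in[0,1]$ be the GP regression variance at $z_{t,k}$ computed from the noisy values at $z_{1,k},\dots,z_{t-1,k}$ alone.
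\begin{description}
\item[(P)] Given $\D_{t-1}$, the $f_k$ are independent GPs, and $\sigma^2_{t-1,k}(z_{t,k})\le v_{t,k}$.
\end{description}
This follows from the model. Read the data in time order, and each query in topological order. A design is independent of the node functions given the earlier data. Every other item is a noisy or exact value of a single $f_k$ at an input already known, so conditioning on it is a Gaussian update of that node only. The initial data and the exact values (the parent outputs recorded in the inputs) can only lower a Gaussian variance, which gives the inequality.

\subsection{Network sensitivity and information gain}

Following~\cite{BONSAI}, let $A$ be the $K\times K$ matrix with $A_{kj}=\sum_{i\in J(k)}L_{k\leftarrow i}^2$ for $j\in J(k)$ and $A_{kj}=0$ otherwise. It is nonnegative and $A^K=0$. The constant $\Lnet$ is the largest entry in row $K$ of
\begin{align*}
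(I-A)^{-1}=I+A+\dots+A^{K-1}.
\end{align*}
Let $Q_{t,k}=[\Sigma_k(z_{i,k},z_{j,k})]_{i,j\le t}$. The maximum information gain $\gamma_{T,k}$ is the supremum of $\frac12\log\det(I+\sigma^{-2}Q_{T,k})$ over the possible input sequences of node $k$. We set
\begin{align*}
\gamma_T^{\mathrm{sum}}=\sum_{k=1}^K\gamma_{T,k},\qquad C_1=\frac{2}{\log(1+\sigma^{-2})}.
\end{align*}

\section{The Proposed Regret Analysis}
\label{sec:analysis}

\subsection{Supporting lemma}

We first compare the true network with the \emph{mean network}, in which every node function is replaced by its posterior mean.

\begin{lemma}[Comparison with the mean network]\label{lem:mean}
For every $t$ and $x\in\X$,
\begin{align*}
\Var_{t-1}g(x)\le\Lnet S_t(x),\qquad\text{where } S_t(x)=\sum_{k=1}^K\E_{t-1}\{\sigma^2_{t-1,k}(z_k(x))\}.
\end{align*}
\end{lemma}

\begin{proof}
Condition on $\D_{t-1}$ and drop $t-1$ and $x$ from the notation. Let $m_k=\mu_k(x_{I(k)},(m_j)_{j\in J(k)})$ be the outputs of the mean network, which are constants. Put $e_k=\E\{(h_k-m_k)^2\}$ and $s_k=\E\{\sigma_k^2(z_k)\}$.

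The input $z_k$ depends only on $f_1,\dots,f_{k-1}$, so it is independent of $f_k$ by (P). Given $z_k$, the output $h_k$ therefore has mean $\mu_k(z_k)$ and variance $\sigma_k^2(z_k)$. Hence
\begin{align*}
e_k=s_k+\E\{(\mu_k(z_k)-m_k)^2\}\le s_k+\sum_{j\in J(k)}A_{kj}e_j,
\end{align*}
by (A4) and the Cauchy--Schwarz inequality over the parents. Substituting in topological order gives $e\le(I-A)^{-1}s$ entrywise. Since $m_K$ is a constant, $\Var g\le e_K\le\Lnet\sum_k s_k$.
\end{proof}

\subsection{Main theorem for DAGs and finite $\X$}

The following bound implies~\cite[Theorem~1]{BONSAI}, which has $1+\log|\X|$ in place of $\log|\X|$.

\begin{theorem}\label{thm:main}
Under (A1)--(A6), TS satisfies, for every $T\ge1$,
\begin{align*}
\BCR_T\le\kappa\sqrt{2T\log|\X|}\,\sqrt{\Lnet C_1\gamma_T^{\mathrm{sum}}}.
\end{align*}
\end{theorem}

\begin{proof}
Put $c=\kappa^2\Lnet$, fix $\theta>0$, and define
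\begin{align*}
U_t(x)=\mu^{(g)}_{t-1}(x)+\frac{\theta c}{2}S_t(x).
\end{align*}
This function is determined by $\D_{t-1}$. By (A5) and Lemma~\ref{lem:mean}, we have $\E_{t-1}\{e^{\theta(g(x)-U_t(x))}\}\le1$ for every $x$. Jensen's inequality, followed by bounding the term at $x^\star$ by the sum of all terms, gives
\begin{align}\label{eq:jensen}
\E_{t-1}\{g(x^\star)-U_t(x^\star)\}
\le\frac1\theta\log\E_{t-1}\Big\{\sum_{x\in\X}e^{\theta(g(x)-U_t(x))}\Big\}
\le\frac{\log|\X|}{\theta}.
\end{align}
Given $\D_{t-1}$, the query $x_t$ has the same law as $x^\star$ and is independent of the node functions. Thus
\begin{align*}
\E_{t-1}\{U_t(x^\star)\}=\E_{t-1}\{U_t(x_t)\}
=\E_{t-1}\Big\{g(x_t)+\frac{\theta c}{2}\sum_{k=1}^K\sigma^2_{t-1,k}(z_{t,k})\Big\}.
\end{align*}
Adding this to~\eqref{eq:jensen} and using (P), we obtain
\begin{align}\label{eq:step}
\E_{t-1}\{g(x^\star)-g(x_t)\}\le\frac{\log|\X|}{\theta}+\frac{\theta c}{2}\sum_{k=1}^K\E_{t-1}\{v_{t,k}\}.
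\end{align}

We sum the variances as in~\cite{Srinivas}. Concavity gives $v\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}v)$ for $v\in[0,1]$. By the GP regression formula, $\sigma^2+v_{t,k}$ is the Schur complement of $\sigma^2I+Q_{t-1,k}$ in $\sigma^2I+Q_{t,k}$, and so is the ratio of their determinants. Therefore
\begin{align}\label{eq:det}
\sum_{t=1}^Tv_{t,k}\le\frac{C_1}{2}\sum_{t=1}^T\log(1+\sigma^{-2}v_{t,k})
=\frac{C_1}{2}\log\det(I+\sigma^{-2}Q_{T,k})\le C_1\gamma_{T,k}.
\end{align}
Taking expectations in~\eqref{eq:step} and summing over $t$ yields
\begin{align*}
\BCR_T\le\frac{T\log|\X|}{\theta}+\frac{\theta c}{2}\,C_1\gamma_T^{\mathrm{sum}}.
\end{align*}
The infimum over $\theta>0$ is the stated bound.
\end{proof}

\begin{remark}
Posterior means depend linearly on unbounded observations, so it is useful to let the constants in (A4) and (A5) depend on $\D_{t-1}$. Write $c_t$ for the resulting value of $\kappa^2\Lnet$, take $\theta=\lambda/c_t$ in~\eqref{eq:step}, and optimize over $\lambda>0$ after summing. Theorem~\ref{thm:main} then holds with $T\kappa^2\Lnet$ replaced by $\sum_{t=1}^T\E\{c_t\}$.
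\end{remark}

\begin{remark}
Inequality~\eqref{eq:det} is used only in expectation. Hence $\gamma_{T,k}$ can be replaced by the expected information gain $\frac12\E\{\log\det(I+\sigma^{-2}Q_{T,k})\}$, a quantity also used in~\cite{Flynn}. This helps because parent outputs are unbounded, and the supremum over an unbounded domain can be linear in $T$.
\end{remark}

\begin{remark}\label{rem:scale}
If $\Sigma_k(z,z)\le b$, concavity on $[0,b]$ gives the same theorem with $C_1=2b/\log(1+b\sigma^{-2})$. Some dependence on $b$ is necessary, here and in~\cite{BONSAI}. With one node, no initial data, and two designs having independent $\mathcal N(0,b)$ values, $\BCR_1=\sqrt{b/\pi}$, while $\gamma_{1,1}$ grows only like $\log b$.
\end{remark}

\subsection{Corollary for the robust setting}

Now let the network take inputs $(x,w)\in\X\times\W$, and let $G(x)=\min_{w\in\W}g(x,w)$. BONSAI draws two independent posterior samples $g'$ and $g''$. It chooses $x_t$ to maximize $\min_wg'(x,w)$, chooses $w_t$ to minimize $g''(x_t,w)$, and queries $(x_t,w_t)$ as in (A3). Related two-sample schemes have been analyzed for zero-sum games~\cite{Zhou,Xiong,Qiu}.

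\begin{corollary}
If (A1)--(A6) hold with $\X\times\W$ as the design set, then
\begin{align*}
\sum_{t=1}^T\E\Big\{\max_{x\in\X}G(x)-G(x_t)\Big\}
\le2\kappa\sqrt{2T\log(|\X||\W|)}\,\sqrt{\Lnet C_1\gamma_T^{\mathrm{sum}}}.
\end{align*}
\end{corollary}

\begin{proof}
Write the query as $\xi(g',g'')$, with ties broken by fixed orderings. The first coordinate of $\xi(g,g'')$ maximizes $G$, while $\xi(g',g)$ consists of $x_t$ and its true worst case. Hence
\begin{align*}
\max_xG(x)-G(x_t)\le g(\xi(g,g''))-g(\xi(g',g)).
\end{align*}
Since $g,g',g''$ are i.i.d.\ given $\D_{t-1}$, both points on the right have the same conditional law as the query. This is the only property of $x^\star$ used to prove~\eqref{eq:step}, and that argument applies equally to $-g$. Apply it to $g$ at the first point and to $-g$ at the second, and add. The conditional one-step regret is at most twice the right side of~\eqref{eq:step}, with $|\X||\W|$ in place of $|\X|$. Now sum and optimize over $\theta$ as before.
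\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The regret bound for TS on function networks follows from a one-step inequality that is linear in the node variances. Working with this inequality removes the tail analysis from the original proof, slightly improves the constant, and covers the max-min problem on finite sets.

Two questions remain. The first is whether (A5), a condition on the posterior of the whole network, can be replaced by conditions on the node kernels while keeping an equally short proof. The second is how to analyze priors that describe actual feedback, which the assumptions considered in~\ref{app:cyclic} turn out to exclude.

\appendix

\section{Corollary for Cyclic Networks}
\label{app:cyclic}

Kudva and Paulson, whose analysis uses stationary priors, also state their bound for cyclic graphs in which the node equations have a unique solution and the spectral radius $\rho(A)$ is less than one. Neither their variance recursion nor Lemma~\ref{lem:mean} applies directly, because on a cycle the input of $f_k$ may depend on $f_k$ itself. We show that, for priors with continuous sample paths, the statement nevertheless reduces to Theorem~\ref{thm:main}.

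\begin{corollary}
Allow arbitrary parent sets $J(k)\subseteq\{1,\dots,K\}\setminus\{k\}$, and assume (A1)--(A6) with stationary priors having continuous sample paths. Suppose that $\rho(A)<1$ and that, for each $x\in\X$, the node equations almost surely have a unique solution. Then the bound of Theorem~\ref{thm:main} holds, with $\Lnet$ the largest entry in row $K$ of $(I-A)^{-1}$.
\end{corollary}

We use Brouwer's fixed-point theorem and the support theorem for Gaussian measures~\cite[Theorem~3.6.1]{Bogachev}: the support of a centered Gaussian element $Z$ of a separable Banach space is the closure of its Cameron--Martin space. Equivalently, by Hahn--Banach, the support consists of the vectors annihilated by every continuous linear functional $\ell$ with $\Var\ell(Z)=0$.

\begin{proof}
Fix $x$ and regard $F_k(h)=f_k(x_{I(k)},h_{J(k)})$ as a stationary GP on $\mathbb R^K$. Its spectral measure $\nu_k$ does not depend on $x$. Call the edge $j\to k$ \emph{active} if some $\omega\in\operatorname{supp}\nu_k$ has $\omega_j\ne0$. Otherwise, the increments of $F_k$ in coordinate $j$ have variance zero, so by continuity $F_k$ almost surely does not depend on $h_j$. We claim that the active edges contain no cycle.

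Let $B\subset\mathbb R^K$ be compact. For a finite signed measure $\eta$ on $B$ with Fourier transform $\hat\eta$, we have $\Var\int F_k\,d\eta=\int|\hat\eta|^2\,d\nu_k$. If this vanishes, then $\hat\eta=0$ on $\operatorname{supp}\nu_k$. The support of $F_k$ in $C(B)$ therefore contains $0$ and every multiple of $\sin(\omega\cdot h)$ with $\omega\in\operatorname{supp}\nu_k$.

Suppose there is an active cycle. Take a shortest one, $\mathcal C$, and let $p(k)$ be the predecessor of $k$ on it. For each $k\in\mathcal C$, choose $\omega^k\in\operatorname{supp}\nu_k$ with $\omega^k_{p(k)}\ne0$. By minimality, $\omega^k_j=0$ for every other $j\in\mathcal C$. Define $a\in\mathbb R^K$ and $\Phi:\mathbb R^K\to\mathbb R^K$ by
\begin{align*}
a_{p(k)}=\frac{\pi}{2\omega^k_{p(k)}},\qquad \Phi_k(h)=a_k\sin(\omega^k\cdot h)\qquad(k\in\mathcal C),
\end{align*}
with all coordinates outside $\mathcal C$ equal to zero. Since $\omega^k\cdot a=\pi/2$, both $a$ and $-a$ are fixed points of $\Phi$ at which its Jacobian vanishes. For small $r>0$, the closed balls of radius $r$ about $\pm a$ are disjoint, and $\Phi$ maps each into the concentric ball of radius $r/2$. By the previous paragraph and independence of the nodes, $\|F-\Phi\|\le r/2$ on both balls with positive probability. On this event $F$ maps each ball into itself, so it has two fixed points by Brouwer's theorem. This contradicts uniqueness and proves the claim.

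Deleting the inactive edges thus gives a DAG with the same outputs and the same matrices $Q_{T,k}$. Property (P) holds for it, as any outputs recorded along deleted edges are just further exact node values. Assumption (A4) holds with a sensitivity matrix $A'\le A$, and
\begin{align*}
(I-A')^{-1}\le\sum_{n\ge0}A^n=(I-A)^{-1}
\end{align*}
entrywise, because $\rho(A)<1$. The proof of Theorem~\ref{thm:main} does not require the objective node to be last in the topological order, so it applies to this DAG and gives the result.
\end{proof}

\end{document}
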